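\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ld}{\operatorname{L}}
\newcommand{\BL}{\operatorname{BL}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\pset}{\mathrm{set}}
\newcommand{\pone}{\mathrm{one}}
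\newcommand{\papp}{\mathrm{app}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\proofref}[1]{\noindent\textit{Proof: Appendix~\ref{#1}.}\par\medskip}
\newcommand{\role}[1]{\par\noindent\textit{Role.} #1\par}

\title{Agnostic Bandit Classification:\\
A Censored Multiplexer and the Price of Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Must an online classifier pay a logarithm of the horizon for bandit feedback? Daniely and Helbertal conjectured in 2013 that it need not: a class with $K$ labels and Littlestone dimension $d$ should admit regret $O(\sqrt{KdT})$ over $T$ rounds. We disprove this conjecture and determine the worst-case regret, up to universal constants, for every $d\ge3$ and every horizon. In their protocol, where several labels may be correct, it is
$\min\{T,\sqrt{KdT\ln(K+T/d)}\}$.
When exactly one of $K\ge3$ labels is correct, the same formula holds with the logarithm taken to base $K$. In particular, one fixed class with three labels has regret $\Theta(\sqrt{T\ln T})$ under bandit feedback and $\Theta(\sqrt T)$ under full information. The lower bounds use i.i.d.\ data and cover randomized improper learners. They come from censoring the affine multiplexer of Zhang, Yang and Wang over a large field, so that the learner cannot tell which rounds are worth exploring. The same construction gives the sharp worst-case rate in terms of the Littlestone and Bandit Littlestone dimensions at long horizons, and closes the logarithmic gap for agnostic apple tasting. A variant shows that the logarithm is also necessary for stochastic contextual bandits with halfspace policies.
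\end{abstract}

\section{Introduction}\label{sec:intro}
An online classifier with bandit feedback is told whether each prediction was right, and nothing else. To learn about a label it must predict that label, even when another is more likely to be correct. In the agnostic setting the data need not fit any hypothesis, and performance is measured by regret against the best member of a known class. The basic question is how much larger this regret is than under full information.

\citet{DH13} proved that a class with $K$ labels and Littlestone dimension $d$ admits regret $O(\sqrt{KdT\ln(KT)})$. They ended with two conjectures \citep[Section~4]{DH13}: the realizable mistake bound is $O(Kd)$, and the agnostic regret is
\begin{equation}\label{eq:conjecture}
O\bigl(\sqrt{KdT}\bigr).
\end{equation}
\citet{FHMM24} proved the first. The full-information analogue of the second is also true. There the logarithm was removed by \citet{ABDMNY21} for two labels and by \citet{AB26} for arbitrary label sets. For bandit feedback, \eqref{eq:conjecture} has to our knowledge remained open.

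We show that it is false and find the rates that replace it. For $d\ge3$, the largest minimax regret among classes with $K$ labels and Littlestone dimension $d$ is
\begin{align}
&\Theta\Bigl(\min\Bigl\{T,\sqrt{KdT\ln(K+T/d)}\Bigr\}\Bigr)
&&\text{if any set of labels may be correct, }K\ge2,\label{eq:set-intro}\\
&\Theta\Bigl(\min\Bigl\{T,\sqrt{KdT\log_K(K+T/d)}\Bigr\}\Bigr)
&&\text{if exactly one label is correct, }K\ge3.\label{eq:one-intro}
\end{align}
The first line is the protocol in which the conjecture was posed. The second is the usual single-label protocol. The conjecture fails in both, by a factor that grows without bound while $K$, $d$ and the class stay fixed.

\subsection{Main Findings and How They Are Reached}
The argument has three steps: an upper bound for all classes, a class that attains it, and an extension to halfspaces.

\textit{First exploit a unique correct label.}
When only one label is correct, at most one importance-weighted estimate can be large in a round. Exponential weights can then use a learning rate larger by a factor of order $\ln K$ at the same exploration rate. This gives regret $4\sqrt{KT\log_KN}$ against $N$ experts, and hence the upper bound in \eqref{eq:one-intro}.

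\textit{Next hide the informative rounds.}
The affine multiplexer of \citet{ZYW26} consists of groups of linear functions. A label names a group together with a function value, and a separate anchor instance carries a common default label. We take the field size $q$ to be large and replace most function values by the default label. A hypothesis now leaves the default only on a few parallel hyperplanes, whose direction is unknown. The Littlestone dimension stays equal to $d$, but identifying the hyperplanes takes about $d\ln q$ nats. Under label noise, an exploratory prediction yields little information unless it names the right group and falls on the right hyperplane. We prove that the learner cannot make this happen much more often than by chance, although it sees each instance before choosing. The best choice of $q$ grows polynomially with $T/d$, which produces the logarithm.

With one group, the construction attains \eqref{eq:set-intro} and \eqref{eq:one-intro} at every horizon. With many groups, it attains them at long horizons while its Bandit Littlestone dimension is only $O(K+d)$. Without noise, one set of equations serves all groups. With noise, each group needs its own evidence.

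\textit{Finally leave finite fields.}
An integer version of the construction is a subclass of real halfspaces. For two actions and i.i.d.\ data, halfspace policies in $\mathbb R^D$ have regret $\Omega(\sqrt{DT\ln(T/D)})$ once $D$ and $T/D$ exceed universal constants.

\subsection{Relation to Earlier Work}
\citet{ZYW26} introduced the affine multiplexer to show that confidence can have a multiplicative cost in realizable bandit PAC learning. They do not study regret. We take from them the grouped linear class and two ideas in its analysis. One is to weigh all targets along a single reference interaction. The other is to control a fresh instance for all groups at once, before the learner selects a group. In our noisy setting, a reference distribution replaces their all-negative record, likelihood ratios replace their counts of solutions, and a variance bound replaces their union of low-rank row spaces. Linear functions over large prime fields were used earlier by \citet{Long17} and \citet{Geneson21}, who exploit pairwise independence to bound the mistakes of deterministic bandit learners from below.

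The known general upper bounds run Exp4 \citep{ACFS02} on experts built from the Littlestone dimension \citep{BPS09,DSBS11}. \citet{RRSMT24} replace $K$ by the Bandit Littlestone dimension and obtain $8\sqrt{\Ld(\cH)\BL(\cH)T\ln T}$. For single-label classes of size $N$, \citet{ECKMM24} determine the regret up to logarithmic factors. For large $N$ their bounds are $O(\sqrt{KT\ln N})$ and $\widetilde\Omega(\sqrt{KT})$. We borrow their device of a safe default label with constant success probability. The quantity $\log_KN$ appears in the realizable expert bounds of \citet{FHMM24}.

Lower bounds for bandits with expert advice do contain logarithms \citep{SL16,Ito24,CIM25}. The last two also use groups and a second-moment comparison with a null distribution. In those constructions the Littlestone dimension is at least of the order of the logarithm, so they are consistent with \eqref{eq:conjecture}. A factor $\sqrt{\ln T}$ also separates the known bounds for agnostic apple tasting \citep{HLL00,RSRT24}, and it appears in the $O(\sqrt{dT\ln T})$ bound of \citet{BLLRS11} for stochastic contextual bandits with VC dimension $d$. Our results show that it is necessary in both.

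\textit{Reading route.}
Section~\ref{sec:model} fixes the protocols. Section~\ref{sec:upper} gives the upper bounds, and Section~\ref{sec:lower} attains them. Section~\ref{sec:halfspaces} treats halfspaces. The appendices contain the proofs, indexed in Appendix~\ref{app:roadmap}.

\section{Protocols and Structural Parameters}\label{sec:model}
Let $\cY$ be a set of $K$ labels and let $\emptyset\ne\cH\subseteq\cY^{\cX}$ be known. An adversary fixes a sequence $(x_t,Y_t)_{t\le T}$ with $x_t\in\cX$ and $Y_t\subseteq\cY$. In round $t$ the learner sees $x_t$, predicts a possibly random $\hat y_t\in\cY$, and receives $b_t=\ind{\hat y_t\in Y_t}$. Its regret is
\[
\max_{h\in\cH}\sum_{t=1}^T\ind{h(x_t)\in Y_t}-\E\sum_{t=1}^T\ind{\hat y_t\in Y_t}.
\]
Minimax regret is the infimum over learners of the supremum over sequences. Computation is unrestricted. We consider three protocols.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
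\item In the \emph{set-valued} protocol of \citet{DH13}, $Y_t$ is any subset of $\cY$. We write $\Reg^{\pset}_\cH(T)$ for the minimax regret and take $K\ge2$.
\item In the \emph{single-label} protocol, $|Y_t|=1$. We write $\Reg^{\pone}_\cH(T)$ and take $K\ge3$ in lower bounds, since two labels give full information.
\item In \emph{apple tasting}, $\cY=\{\bot,1\}$ and $|Y_t|=1$, but $b_t$ is withheld when $\hat y_t=\bot$. We write $\Reg^{\papp}_\cH(T)$, and $K=2$.
\end{enumerate}
A statement about $\Reg$ without a superscript applies to each protocol in its range of $K$.

\begin{definition}[Dimensions and width]\label{def:dimensions}
Consider a complete binary tree whose internal nodes carry instances and whose two edges below each internal node carry distinct labels. It is shattered if the labeled instances along every root-to-leaf path agree with some $h\in\cH$. The Littlestone dimension $\Ld(\cH)$ is the largest depth of a shattered tree. The Bandit Littlestone dimension $\BL(\cH)$ equals the optimal mistake bound of a deterministic bandit learner on single-label sequences realized by $\cH$ \citep{DSBS11}. The width of $\cH$ is $\sup_x|\{h(x):h\in\cH\}|$.
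\end{definition}

The width is at most $\BL(\cH)+1$ \citep[Section~3]{RRSMT24}. We write $[n]=\{1,\ldots,n\}$, and constants in $O,\Omega,\Theta$ are universal. To state the rates together, put
\begin{equation}\label{eq:psi}
\kappa=\begin{cases}\ln K,&\text{single-label protocol},\\1,&\text{otherwise},\end{cases}
\qquad \lambda=\ln(K+T/d),\qquad \Psi=\sqrt{\frac{KdT\lambda}{\kappa}}.
\end{equation}
In each of the stated ranges of $K$ we have $\kappa\ge1$.

\section{An Upper Bound for Every Class}\label{sec:upper}
We begin with finitely many experts whose advice is fixed in advance and revealed one round at a time. The algorithm is Exp4 \citep{ACFS02}. Our change is its tuning in the single-label protocol.

\subsection{Reward a Positive Response More Strongly}\label{sec:algorithm}
Suppose $N\ge2$ experts recommend at most $R$ distinct labels per round, where $R\ge2$. Let $\chi=1$ in the set-valued protocol and $\chi=\ln R$ in the single-label protocol. Set
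\[
\gamma=\sqrt{\frac{R\ln N}{\chi T}},\qquad \eta=\frac{\gamma\chi}{2R}.
\]
If $\gamma>1/2$, predict arbitrarily. Otherwise start every expert at weight one and repeat two steps.

\textit{Predict.}
Let $C_t$ be the set of recommended labels and let $w_t(y)$ be the fraction of the total weight recommending $y$. Draw $\hat y_t$ from $p_t(y)=(1-\gamma)w_t(y)+\gamma/|C_t|$ on $C_t$.

\textit{Update.}
After a positive response, multiply the weight of each expert that recommended $\hat y_t$ by $\exp(\eta/p_t(\hat y_t))$. After a negative response, change nothing.

\begin{proposition}[Expert guarantee]\label{prop:experts}
The regret against the best expert is at most $4\sqrt{RT\ln N/\chi}$.
\end{proposition}
\proofref{app:experts}

In the single-label protocol one update can multiply a weight by as much as $\sqrt R$. This inflates the second-order term of the analysis by the same factor. That term is summed over one correct label instead of $R$, so it is still dominated by the cost of exploration.

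\subsection{From Experts to Dimension}
\begin{theorem}[All-class upper bound]\label{thm:upper}
Let $d\ge1$ and $R\ge2$ be integers. If $\Ld(\cH)\le d$ and $\cH$ has width at most $R$, then
\[
\Reg^{\pset}_\cH(T)\le7\sqrt{RdT\ln(R+T/d)},\qquad
\Reg^{\pone}_\cH(T)\le7\sqrt{RdT\log_R(R+T/d)}.
\]
If $\cY=\{\bot,1\}$, then also $\Reg^{\papp}_\cH(T)\le2\Reg^{\pset}_\cH(T)$.
\end{theorem}
\proofref{app:upper}

The first inequality is essentially that of \citet{DH13}. The second saves a factor of order $\sqrt{\ln R}$. Both logarithms come from counting experts, and under full information that count can be avoided. The next section shows that under bandit feedback it cannot.

\section{A Logarithm That Cannot Be Removed}\label{sec:lower}
\subsection{Censoring the Multiplexer}\label{sec:construction}
Fix integers $g,r\ge1$ and $d\ge3$. The label set is $\{\bot\}\cup([g]\times[r])$, so $K=gr+1$. The instance space is the disjoint union of the spaces $\F_q^d$ over primes $q\ge r+2$. We view $[r]$ as a set of nonzero elements of each such field. For $j\in[g]$ and $\theta\in\F_q^d\setminus\{0\}$, define
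\[
h_{j,\theta}(x)=\begin{cases}
(j,\langle\theta,x\rangle),&x\in\F_q^d\text{ and }\langle\theta,x\rangle\in[r],\\
\bot,&\text{otherwise}.
\end{cases}
\]
Let $\cM_q$ be the set of these hypotheses for one prime $q$, and let $\cM=\cM(g,r,d)$ be the union of the $\cM_q$. We call $\cM$ the \emph{censored multiplexer} and $j$ the group of $h_{j,\theta}$. The class does not depend on $T$. For apple tasting, $g=r=1$ and we write $1$ for the label $(1,1)$.

\begin{lemma}[Dimensions of the censored multiplexer]\label{lem:dimensions}
We have $\Ld(\cM)=d$. If $r=1$, then $\BL(\cM)\le g+d-1$.
\end{lemma}
\proofref{app:dimensions}

\subsection{Lower-Bound Module: Keep Exploration Blind}\label{sec:module}
Fix $q$. Draw a target $h$ uniformly from $\cM_q$, and then draw the rounds independently with $x$ uniform on $\F_q^d$. The correct labels are generated as follows.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
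\item \emph{Set-valued.} Labels enter $Y$ independently. The label $\bot$ enters with probability $2/5$. A label $y\ne\bot$ enters with probability $3/5$ if $y=h(x)$ and with probability $\beta=3/10$ otherwise.
\item \emph{Single-label.} With probability $2/5$ the correct label is $\bot$. Otherwise it is $h(x)$ if $h(x)\ne\bot$, and it is uniform on $\cY\setminus\{\bot\}$ if $h(x)=\bot$. Here we put $\beta=3/(5(K-1))$.
\item \emph{Apple tasting.} The correct label is $1$ with probability $3/5$ if $h(x)=1$ and with probability $\beta=3/10$ if $h(x)=\bot$.
\end{enumerate}
Call a prediction other than $\bot$ an \emph{exploration}, and call it a \emph{hit} if it equals $h(x)$. In every protocol $h$ is the best predictor, and departing from it costs a constant in expectation. Predicting $\bot$ reveals nothing about $h$.

\begin{theorem}[Cost of blind exploration]\label{thm:module}
Let $q\ge\max\{64,4g^2,r+2\}$ be prime and let $m$ be a positive integer with
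\[
m\le\min\left\{\frac{rT}{q},\ \frac{gqd\ln q}{400\kappa}\right\}.
\]
If $g\ge2$, assume also that $m\le q^2/(1000K)$. Then every learner has expected regret at least $m/30$ in the environment above. In particular, $\Reg_{\cM}(T)\ge\Reg_{\cM_q}(T)\ge m/30$.
\end{theorem}
\proofref{app:module}

The two terms correspond to two strategies. A learner that never explores loses on a fraction $r/q$ of the rounds. A learner that explores blindly hits once in $gq$ attempts, gains $O(\kappa)$ nats per hit, and needs about $d\ln q$ nats.

The difficulty is to show that no learner does much better than blind exploration. It explores only a small fraction of the instances, so it can wait for one that looks promising and then choose the most promising label. We follow the likelihood ratio of each hypothesis against a reference distribution and freeze it when it exceeds roughly $q^{d-2}/g$. No unfrozen hypothesis carries much weight. By pairwise independence, a fresh instance therefore sends almost exactly a fraction $1/q$ of each group's unfrozen weight to each of its labels. Lemma~\ref{lem:selection} bounds the deviations summed over all labels and all rounds, so the learner's choice among them does not matter. Lemma~\ref{lem:balance} shows that the groups keep comparable weights. Lemma~\ref{lem:conversion} then turns a shortage of hits into regret.

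\subsection{The Matching Rates}
Balancing the two terms of Theorem~\ref{thm:module} gives the main result.

\begin{theorem}[Worst-case regret]\label{thm:main}
There is a universal constant $C$ with the following property. Let $d\ge3$ and $K=gr+1$. Let $T\ge1$ be arbitrary if $g=1$, and let $T\ge(Kd)^C$ if $g\ge2$. Then, with $\Psi$ as in \eqref{eq:psi},
\[
\frac{\min\{T,\Psi\}}{240000}\le\Reg_{\cM(g,r,d)}(T)\le14\min\{T,\Psi\}.
\]
The upper bound holds for every class with $K$ labels and Littlestone dimension at most $d$.
\end{theorem}
\proofref{app:main}

Taking $g=1$ and $r=K-1$ proves \eqref{eq:set-intro} and \eqref{eq:one-intro}. It also shows that the worst-case regret of apple tasting is $\Theta(\min\{T,\sqrt{dT\ln(2+T/d)}\})$ for $d\ge3$.

\subsection{What the Rates Rule Out}
\begin{corollary}[The conjecture and other parameters]\label{cor:consequences}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=2pt]
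\item The class $\cM(1,2,3)$ has three labels, Littlestone dimension three, and regret $\Theta(\sqrt{T\ln T})$ for $T\ge2$ in both the set-valued and single-label protocols. Hence \eqref{eq:conjecture} is false, even with a constant that depends on the class.
\item Let $d\ge3$, $B\ge2d$ and $T\ge B^{2C}$ be integers. The largest single-label regret among classes with $\Ld(\cH)\le d$ and $\BL(\cH)\le B$ is $\Theta(\sqrt{BdT\ln T/\ln B})$.
\item Let $T\ge K\ge3$ and $N\ge(128\sqrt{KT})^3$. The largest single-label regret among classes with $K$ labels and at most $N$ hypotheses is $\Theta(\min\{T,\sqrt{KT\log_KN}\})$.
\end{enumerate}
\end{corollary}
\proofref{app:consequences}

Part (b) is where many groups are needed. It shows that the bound of \citet{RRSMT24} can be improved by a factor of order $\sqrt{\ln B}$ and no more. Part (c) closes the logarithmic gap of \citet{ECKMM24} for large classes.

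The full-information single-label regret of a class with $\Ld(\cH)=d\le T$ is $\Theta(\sqrt{dT})$ \citep{DSBS11,AB26}. So for $K,d\ge3$ and $T\ge Kd$, the largest ratio of bandit to full-information regret is $\Theta(\sqrt{K\log_K(T/d)})$. The price of bandit information is not bounded by any function of the number of labels.

\section{The Same Cost for Halfspaces}\label{sec:halfspaces}
The set-valued protocol with two labels is the two-action contextual bandit problem with binary rewards. Our hard environments are i.i.d., so they already show that the logarithm of \citet{BLLRS11} is needed for some VC classes. It is needed for linear threshold policies as well. Let $\cH_D$ consist of the maps on $\mathbb R^D$ that output $1$ when $\langle\omega,x\rangle>0$ and $\bot$ otherwise, for $\omega\in\mathbb R^D$.

\begin{theorem}[Halfspace policies]\label{thm:halfspaces}
There are universal constants $c,C_0,D_0>0$ such that the following holds for $D\ge D_0$ and $T\ge C_0D$. In the two-label set-valued protocol and in apple tasting, every learner has expected regret at least $c\sqrt{DT\ln(T/D)}$ against $\cH_D$ on $T$ independent draws from some distribution.
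\end{theorem}
\proofref{app:halfspaces}

The proof uses linear congruences with small coefficients, each of which is a union of two real hyperplanes. These hypotheses are not pairwise independent. However, two distinct instances rarely lie on a common one, and this again prevents the learner from recognizing a promising instance.

\section{Conclusion}
The Littlestone dimension counts the exact equations needed to identify a hypothesis in the censored multiplexer. It does not record how many nats those equations contain. Under full information the difference does not affect the worst-case regret. Under noisy bandit feedback the information must be bought with mistakes, and the field size enters the rate. This refutes the agnostic conjecture of Daniely and Helbertal and determines the worst-case regret in three protocols.

Our lower bounds require $d\ge3$, and we do not determine the rates for $d\in\{1,2\}$. It would also be useful to characterize the individual classes whose bandit regret is $O(\sqrt T)$. Large-margin linear classifiers in unbounded dimension are a natural test case, since our halfspaces have vanishing margin.

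\appendix
\section{Proof Roadmap and Index}\label{app:roadmap}
Appendix~\ref{app:algorithms} proves the upper bounds. Appendix~\ref{app:accounting} reduces a regret lower bound to an estimate on hits, without using any algebraic structure. Appendix~\ref{app:multiplexer} verifies that estimate for the censored multiplexer, and Appendix~\ref{app:halfspaces} verifies it for halfspaces.

\begin{center}
\begin{tabular}{lll}
\toprule
Result & Content & Proof\\
\midrule
Proposition~\ref{prop:experts} & Regret against finitely many experts & \ref{app:experts}\\
Theorem~\ref{thm:upper} & Upper bound for every class & \ref{app:upper}\\
Lemma~\ref{lem:dimensions} & Dimensions of the construction & \ref{app:dimensions}\\
Theorem~\ref{thm:module} & Lower bound for one field & \ref{app:module}\\
Theorem~\ref{thm:main} & Matching rates & \ref{app:main}\\
Corollary~\ref{cor:consequences} & The conjecture and other parameters & \ref{app:consequences}\\
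Theorem~\ref{thm:halfspaces} & Halfspace policies & \ref{app:halfspaces}\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of the Upper Bounds}\label{app:algorithms}
\subsection{Finitely Many Experts}\label{app:experts}
\begin{proof}[Proof of Proposition~\ref{prop:experts}]
The claimed bound equals $4\gamma T$, so it is trivial when $\gamma>1/2$. Otherwise $w_t(y)\le2p_t(y)$ and $\eta/p_t(y)\le\eta R/\gamma=\chi/2$ for $y\in C_t$.

Let $\Phi_t$ be the total weight before round $t$, and write $w_t(Y_t)=\sum_{y\in Y_t\cap C_t}w_t(y)$. For $z\ge0$ we have $\ln(1+z)\le z$ and $e^z\le1+z+z^2e^z/2$. Conditional on the past,
\[
\E\ln\frac{\Phi_{t+1}}{\Phi_t}
\le\sum_{y\in Y_t\cap C_t}p_t(y)w_t(y)\bigl(e^{\eta/p_t(y)}-1\bigr)
\le\eta w_t(Y_t)+\eta^2e^{\chi/2}|Y_t\cap C_t|.
\]
The last term is at most $\eta\gamma$. In the set-valued protocol this follows from $\eta e^{1/2}R=\gamma e^{1/2}/2\le\gamma$. In the single-label protocol it follows from $\eta\sqrt R=\gamma\ln R/(2\sqrt R)\le\gamma$.

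If an expert is correct on $G$ rounds, the expected logarithm of its final weight is $\eta G$. That weight is at most $\Phi_{T+1}$, and $\Phi_1=N$. Hence
\[
G\le\frac{\ln N}{\eta}+\E\sum_tw_t(Y_t)+\gamma T.
\]
In round $t$ the learner is correct with conditional probability at least $(1-\gamma)w_t(Y_t)\ge w_t(Y_t)-\gamma$. Its regret is thus at most $\ln N/\eta+2\gamma T=4\gamma T$.
\end{proof}

\subsection{Arbitrary Classes}\label{app:upper}
\role{We use the expert construction of \citet{BPS09} and \citet{DSBS11}. Its input is the Standard Optimal Algorithm (SOA), a deterministic full-information learner that makes at most $\Ld(\cH)$ mistakes on every sequence labeled by a member of $\cH$ \citep{DSBS11}.}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $T<d$, both bounds exceed $T$. Assume $T\ge d$, and number the labels in each set $\cH(x)=\{h(x):h\in\cH\}$ by distinct elements of $[R]$.

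An expert is specified by at most $d$ marked rounds and an index in $[R]$ for each. On a marked round it recommends the indexed element of $\cH(x_t)$. On other rounds it recommends the prediction of SOA, which it runs with its own past recommendations as labels. If the result is undefined or outside $\cH(x_t)$, it recommends a fixed element of $\cH(x_t)$.

For any $h\in\cH$, mark the rounds on which SOA errs on $(x_t,h(x_t))_{t\le T}$ and give them the indices of $h(x_t)$. This expert agrees with $h$ throughout. The number of experts is
$N=\sum_{i\le d}\binom TiR^i\le(eRT/d)^d$.
Since $R+T/d\ge3$, we get $\ln N\le3d\ln(R+T/d)$. Proposition~\ref{prop:experts} and $4\sqrt3<7$ give both bounds.

For apple tasting, let $Y_t'$ contain $1$ exactly when $Y_t=\{1\}$, and let it contain $\bot$ according to a fresh private fair coin. An apple-tasting learner can simulate a set-valued learner on $(x_t,Y_t')_{t\le T}$. For each fixed label $y$,
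\[
\Prob[y\in Y_t']=\tfrac12\ind{y\in Y_t}+\tfrac12\ind{1\in Y_t}.
\]
The prediction in round $t$ is independent of that round's coin, and the last term does not depend on $y$. The regret against any fixed $h$ is therefore twice the expected simulated regret against $h$.
\end{proof}

\section{Likelihood Accounting}\label{app:accounting}
This appendix applies to any finite indexed family $\cF$ of hypotheses, divided into groups $\cF_1,\ldots,\cF_g$ of common size $Q$. Instances are i.i.d.\ from a finitely supported distribution with
\begin{equation}\label{eq:density}
\Prob[h(x)\ne\bot]=r/q\qquad\text{for every }h\in\cF,
\end{equation}
where $1\le r\le q$ are integers. Labels are generated as in Section~\ref{sec:module}. Write $\mu_h(x,y)$ for the probability that $y$ is correct at $x$ under target $h$. For $y\ne\bot$, put $\Delta_h(x,y)=\mu_h(x,y)-\beta$. In every protocol $3/(5K)\le\beta\le3/10$. We write $\kl$ for the relative entropy between Bernoulli distributions.

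\subsection{One Round}
\begin{lemma}[Cost and information in one round]\label{lem:round}
For every $h$, $x$ and $y$,
\begin{equation}\label{eq:gap}
10\bigl(\mu_h(x,h(x))-\mu_h(x,y)\bigr)\ge\ind{h(x)\ne\bot}+\ind{y\ne\bot}-2\cdot\ind{y=h(x)\ne\bot}\ge0.
\end{equation}
Let $a:\cF\to[0,\infty)$ and $M=\max_{y'\ne\bot}\sum_{h:h(x)=y'}a(h)$. For every $y\ne\bot$,
\begin{equation}\label{eq:information}
\sum_ha(h)|\Delta_h(x,y)|\le\tfrac65M,\qquad
\sum_ha(h)\kl(\mu_h(x,y),\beta)\le2\kappa M.
\end{equation}
\end{lemma}
\role{This collects the facts about the three label distributions that the later lemmas use.}
\begin{proof}
If $y=h(x)$, both expressions in \eqref{eq:gap} vanish. If exactly one of $y$ and $h(x)$ is $\bot$, the middle expression is $1$ and the difference of probabilities is at least $1/10$. If they are distinct and neither is $\bot$, the middle expression is $2$ and the difference is at least $3/10$.

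For \eqref{eq:information}, the hypotheses with $h(x)=y$ have total weight at most $M$. Each has $|\Delta_h|\le3/5$ and relative entropy $\kl(3/5,\beta)\le\frac35\ln\frac3{5\beta}\le\frac35\kappa$. All other hypotheses have $\Delta_h=0$, except in the single-label protocol when $h(x)\notin\{\bot,y\}$. The exceptional hypotheses have total weight at most $(K-1)M=3M/(5\beta)$. Each has $|\Delta_h|=\beta$ and relative entropy $-\ln(1-\beta)\le2\beta$. Adding the two contributions gives $\frac65M$ and $(\frac35\kappa+\frac65)M\le2\kappa M$.
\end{proof}

\subsection{The Reference Interaction}\label{app:reference}
Fix an integer $m\ge1$ and a threshold $\Lambda\ge e^2$, and put $n=\lceil mq/r\rceil$. Fix a deterministic learner, defined on all histories. Let $\Prob_h$ be the law of its first $n$ rounds under target $h$. Let $\Prob$ be the joint law when the target $h^\star$ is uniform on $\cF$. Define the average excess loss
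\[
\mathcal E=\E\sum_{t=1}^n\bigl(\mu_{h^\star}(x_t,h^\star(x_t))-\mu_{h^\star}(x_t,\hat y_t)\bigr).
\]
By \eqref{eq:gap}, further rounds only add nonnegative terms. A lower bound on $\mathcal E$ for all deterministic learners therefore bounds the expected regret at every horizon $T\ge n$. Averaging over seeds extends it to randomized learners. The random sequence is drawn before the interaction, so the bound also holds for some fixed sequence.

The reference law $\Prob_0$ has the same instance distribution. Under it, every exploration receives an independent Bernoulli$(\beta)$ response. A prediction $\bot$ receives the same kind of response as under every target: Bernoulli$(2/5)$, or nothing in apple tasting. The density of $\Prob_h$ with respect to $\Prob_0$ on the first $t$ rounds is
\begin{equation}\label{eq:likelihood}
Z_t(h)=\prod_{s\le t:\ \hat y_s\ne\bot}\left(1+\Delta_h(x_s,\hat y_s)\frac{b_s-\beta}{\beta(1-\beta)}\right).
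\end{equation}
Let $\tau_h$ be the first $t$ with $Z_t(h)>\Lambda$, or infinity if there is none. Define
\[
a_t(h)=\frac{Z_{t-1}(h)\ind{t\le\tau_h}}{Q}\le\frac\Lambda Q,\qquad
M_t=\max_{y\ne\bot}\sum_{h:h(x_t)=y}a_t(h),\qquad
W_{j,t}=\frac1Q\sum_{h\in\cF_j}Z_{t\wedge\tau_h}(h).
\]
The weights $a_t$ are determined before round $t$. Each $W_{j,t}$ is a $\Prob_0$-martingale starting at one, and $\sum_{h\in\cF_j}a_t(h)\le W_{j,t-1}$.

Let $\sigma$ be the first round $t$ at whose end one of the following holds: $t=n$; the learner has made $m$ explorations; or $g\ge2$ and $\max_jW_{j,t}>2$. Let $\cB$ be the event that the third condition holds at time $\sigma$. It is empty when $g=1$. Put
\[
e_t=\ind{t\le\sigma,\ \hat y_t\ne\bot},\qquad\text{so that}\qquad\sum_te_t\le m.
\]
The variable $e_t$ is determined by $x_t$ and the history before round $t$. For any function $f_t(h)$ determined by the same data, changing measure gives
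\begin{equation}\label{eq:change}
\E\bigl[\ind{t\le\tau_{h^\star}}f_t(h^\star)\bigr]=\frac1g\,\E_0\sum_{h\in\cF}a_t(h)f_t(h).
\end{equation}

\subsection{From Few Hits to Regret}
\begin{lemma}[Conversion]\label{lem:conversion}
Suppose that $q\ge64$, that $m\le gq\ln\Lambda/(64\kappa)$, and that
\begin{equation}\label{eq:hypotheses}
\E_0\sum_te_tM_t\le\frac{4m}q,\qquad \Prob[\cB,\ \tau_{h^\star}>\sigma]\le\frac18.
\end{equation}
Then $\mathcal E\ge m/30$.
\end{lemma}
\role{Theorems~\ref{thm:module} and~\ref{thm:halfspaces} both follow by verifying \eqref{eq:hypotheses}.}
\begin{proof}
Put $\rho=\sigma\wedge\tau_{h^\star}$.

\textit{The target is unlikely to reach the threshold.}
Under $\Prob$, the variables $Z_t(h^\star)$ are almost surely positive. Given the target, the past and $x_t$, an exploration increases $\ln Z_t(h^\star)$ in expectation by $\kl(\mu_{h^\star}(x_t,\hat y_t),\beta)$. Other rounds leave it unchanged. By \eqref{eq:change}, \eqref{eq:information} and \eqref{eq:hypotheses},
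\[
\E\ln Z_\rho(h^\star)\le\frac{2\kappa}g\,\E_0\sum_te_tM_t\le\frac{8\kappa m}{gq}\le\frac{\ln\Lambda}8.
\]
For fixed $h$, the variable $Z=Z_{\sigma\wedge\tau_h}(h)$ is the density of the stopped history. The negative part of $\ln Z$ thus has $\Prob_h$-expectation $\E_0[Z\ln(1/Z)\ind{0<Z<1}]\le1/e$. On $\{\tau_{h^\star}\le\sigma\}$ we have $Z_\rho(h^\star)>\Lambda$. Markov's inequality for the positive part gives
\[
\Prob[\tau_{h^\star}\le\sigma]\le\frac18+\frac1{e\ln\Lambda}\le\frac18+\frac1{2e}<\frac38.
\]
Hence the event $\mathcal G=\{\tau_{h^\star}>\sigma\}\setminus\cB$ has probability at least $1/2$.

\textit{Count the losses up to time $\rho$.}
Let $I$, $X$ and $H$ count the rounds $t\le\rho$ that have $h^\star(x_t)\ne\bot$, that are explorations, and that are hits, respectively. The event $\{t\le\rho\}$ is determined by $h^\star$ and the earlier rounds. So \eqref{eq:density} gives $\E I=(r/q)\E\rho$. On $\mathcal G$, either $\rho=n\ge mq/r$ or $X=m$. Therefore
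\[
\E[I+X]=\E[r\rho/q+X]\ge m\,\Prob[\mathcal G]\ge m/2.
\]
By \eqref{eq:change}, $\E H\le g^{-1}\E_0\sum_te_tM_t\le4m/q\le m/16$. Summing \eqref{eq:gap} over $t\le\rho$ yields
\[
\mathcal E\ge\frac{\E[I+X-2H]}{10}\ge\frac1{10}\left(\frac m2-\frac m8\right)\ge\frac m{30}.\qedhere
\]
\end{proof}

\section{Proofs for the Censored Multiplexer}\label{app:multiplexer}
\subsection{Dimensions of the Construction}\label{app:dimensions}
\begin{proof}[Proof of Lemma~\ref{lem:dimensions}]
\textit{Littlestone dimension.}
Since $q\ge r+2$, the field element $-1$ lies outside $[r]$. The hypotheses $h_{1,\theta}$ with $\theta\in\{1,-1\}^d$ realize every pattern of the labels $(1,1)$ and $\bot$ on the standard basis of $\F_q^d$. Hence $\Ld(\cM)\ge d$.

In any shattered tree, every internal node has an outgoing edge whose label is not $\bot$. Follow such edges from the root to a leaf, through instances $x_1,\ldots,x_\ell$. One hypothesis realizes this path. So the instances lie in one space $\F_q^d$, the labels name one group, and $x_1\ne0$. For $i\ge2$, every hypothesis realizing the first $i-1$ edges has this field and this group, and has prescribed inner products with $x_1,\ldots,x_{i-1}$. If $x_i$ were in their span, all such hypotheses would agree at $x_i$, and the other edge below $x_i$ could not be realized. The instances are thus linearly independent, and $\ell\le d$.

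\textit{Bandit Littlestone dimension.}
Let $r=1$ and let $h_{j,\theta}$ label the sequence. The learner stores the instances on which it wrongly predicted $\bot$. These lie on the hyperplane $\langle\theta,x\rangle=1$, and so does their affine hull. On an instance in that hull, it predicts $(j',1)$ for the first group $j'$ not yet rejected, and rejects $j'$ after a mistake. This causes at most $g-1$ mistakes. Elsewhere it predicts $\bot$. The stored instances are affinely independent points of a hyperplane in $\F_q^d$, so there are at most $d$ mistakes of this second kind.
\end{proof}

\subsection{Selection, Balance, and the Lower Bound}\label{app:module}
In this subsection assume the hypotheses of Theorem~\ref{thm:module}. Use the notation of Appendix~\ref{app:accounting} with $\cF=\cM_q$, uniform instances, and
\[
Q=q^d-1,\qquad\Lambda=\frac Q{gq^2}.
\]
Condition \eqref{eq:density} holds because $\theta\ne0$. From $2g\le\sqrt q$, $d\ge3$ and $q\ge64$ we get
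\begin{equation}\label{eq:threshold}
\Lambda\ge\frac{q^{d-2}}{2g}\ge q^{d-5/2}\ge q^{d/6}\ge8>e^2.
\end{equation}

\begin{lemma}[Selection does not help]\label{lem:selection}
We have $\E_0\sum_te_tM_t\le4m/q$. If $g\ge2$, then also $\E_0\sum_te_tM_t^2\le16m/q^2$.
\end{lemma}
\role{This handles a learner that sees the instance before deciding whether to explore and which label to try. It is our counterpart of the low-rank lemma of \citet{ZYW26}.}
\begin{proof}
\textit{Control every label at a fresh instance.}
Put $A_{j,t}=\sum_{h\in\cF_j}a_t(h)$ and $A_t=\max_jA_{j,t}$. Condition on the history before round $t$ and fix a label $(j,s)$. The events $\{\langle\theta,x_t\rangle=s\}$, for $\theta\ne0$, each have probability $1/q$. Two of them are independent when their parameters are linearly independent. They are disjoint when the parameters are distinct and proportional, because $s\ne0$. All covariances between distinct events are therefore nonpositive. Since $a_t(h)\le1/(gq^2)$, the centered variable
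\[
\xi_{j,s}=\sum_{h:h(x_t)=(j,s)}a_t(h)-\frac{A_{j,t}}q
\]
has conditional second moment at most $q^{-1}\sum_{h\in\cF_j}a_t(h)^2\le A_{j,t}/(gq^3)$.

Define $U_t=\sum_{j,s}\xi_{j,s}^2/A_{j,t}$, omitting groups with $A_{j,t}=0$, for which $\xi_{j,s}=0$. There are $gr$ labels in this sum, and $n\le2mq/r$. Thus
\begin{equation}\label{eq:deviation}
M_t\le\frac{A_t}q+\sqrt{A_tU_t},\qquad
\E_0\sum_{t\le n}U_t\le\frac{nr}{q^3}\le\frac{2m}{q^2}.
\end{equation}

\textit{Sum over the selected rounds.}
We claim that $\E_0\sum_te_tA_t\le2m$. If $g=1$, then \eqref{eq:change} with $f_t=e_t$ bounds this expectation by $\E\sum_te_t\le m$. If $g\ge2$, the definition of $\sigma$ gives $A_t\le\max_jW_{j,t-1}\le2$ whenever $e_t=1$. This proves the claim. By \eqref{eq:deviation} and Cauchy--Schwarz,
\[
\E_0\sum_te_tM_t\le\frac{2m}q+\Bigl(\E_0\sum_te_tA_t\Bigr)^{1/2}\Bigl(\E_0\sum_{t\le n}U_t\Bigr)^{1/2}\le\frac{4m}q.
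\]
For $g\ge2$, squaring the first inequality of \eqref{eq:deviation} gives $e_tM_t^2\le8e_t/q^2+4U_t$. Summing proves the second assertion.
\end{proof}

\begin{lemma}[No group stands out]\label{lem:balance}
We have $\Prob[\cB,\ \tau_{h^\star}>\sigma]\le1/8$.
\end{lemma}
\role{This stops the learner from finding the group first and then exploring only that group. It is the source of the factor $g$ in Theorem~\ref{thm:module}.}
\begin{proof}
We may assume $g\ge2$. By \eqref{eq:likelihood}, the increment of $W_{j,t\wedge\sigma}$ in round $t$ is zero when $e_t=0$, and otherwise equals
\[
\frac{b_t-\beta}{\beta(1-\beta)}\sum_{h\in\cF_j}a_t(h)\Delta_h(x_t,\hat y_t).
\]
By \eqref{eq:information}, the absolute values of the inner sums add up over $j$ to at most $\frac65M_t$. Their squares therefore add up to at most $\frac{36}{25}M_t^2$. Martingale increments are orthogonal, so Lemma~\ref{lem:selection} gives
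\[
\sum_j\E_0(W_{j,\sigma}-1)^2\le\frac{36}{25\beta(1-\beta)}\cdot\frac{16m}{q^2}\le\frac{55Km}{q^2}.
\]
The last step uses $\beta\ge3/(5K)$ and $1-\beta\ge7/10$. Now change measure at time $\sigma$, and use $z\le2(z-1)^2$ for $z\ge2$:
\begin{align*}
\Prob[\cB,\ \tau_{h^\star}>\sigma]
&=\frac1{gQ}\sum_h\E_0\bigl[Z_\sigma(h)\ind{\cB,\ \tau_h>\sigma}\bigr]
\le\E_0\bigl[\ind{\cB}\max_jW_{j,\sigma}\bigr]\\
&\le2\sum_j\E_0(W_{j,\sigma}-1)^2\le\frac{110Km}{q^2}.
\end{align*}
This is at most $0.11$, because $m\le q^2/(1000K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:module}]
The condition $m\le rT/q$ gives $n\le T$. By \eqref{eq:threshold},
\[
m\le\frac{gqd\ln q}{400\kappa}\le\frac{6gq\ln\Lambda}{400\kappa}\le\frac{gq\ln\Lambda}{64\kappa}.
\]
Lemmas~\ref{lem:selection} and~\ref{lem:balance} give \eqref{eq:hypotheses}. Lemma~\ref{lem:conversion} then yields $\mathcal E\ge m/30$ for every deterministic learner. As noted in Appendix~\ref{app:reference}, this proves the theorem.
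\end{proof}

\subsection{Choosing the Field}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Theorem~\ref{thm:upper} with $R=K$, Lemma~\ref{lem:dimensions}, and the trivial bound $T$.

For the lower bound put $m=\lfloor\min\{T,\Psi\}/4000\rfloor$. Suppose first that $m=0$. Take two hypotheses that disagree at some instance, and repeat that instance with the label of a randomly chosen one of them. The learner errs in the first round with probability at least $1/2$, while the chosen hypothesis never errs. The regret is at least $1/2$, which suffices.

Now let $m\ge1$, so that $m\ge\min\{T,\Psi\}/8000$. It is enough to verify the hypotheses of Theorem~\ref{thm:module}. By Bertrand's postulate, choose a prime
\[
q\in[u,2u],\qquad u=\max\{64r,\ rT/\Psi\}.
\]
Then $q\ge\max\{64,r+2\}$ and $rT/q\ge\min\{T/128,\Psi/2\}\ge m$. We show below that $\ln q\ge\lambda/5$. Given this,
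\[
\frac{gqd\ln q}{400\kappa}\ge\frac{grTd\lambda}{2000\,\kappa\Psi}=\frac{gr}K\cdot\frac\Psi{2000}\ge\frac\Psi{4000}\ge m.
\]
Write $z=K+T/d=e^\lambda$, and note that $q^2\ge r^2T^2/\Psi^2\ge r^2T/(Kd\lambda)$.

\textit{One group.}
Here $q\ge4g^2$ is immediate. If $T/d\le K$, then $z\le2K\le4r\le q$. Otherwise $T/d\ge z/2$. Using $r^2/K\ge1/2$ and $\ln z\le\sqrt z$, we get $q^2\ge z/(4\ln z)\ge\sqrt z/4$. Thus $z\le16q^4\le q^5$. In both cases $\ln q\ge\lambda/5$.

\textit{Several groups.}
Choose $C\ge1$ so large that $T\ge(Kd)^C$ implies $1000K^2d\lambda\le T^{1/10}$. A universal choice exists because $K^2d\le T^{2/C}$, $\lambda\le\ln(2T)$ and $T\ge6^C$. Then $q^2\ge T^{9/10}$ and $m\le\Psi\le T^{11/20}$. It follows that
\[
z\le2T\le q^5,\qquad 4g^2\le T^{1/10}\le q,\qquad 1000Km\le T^{13/20}\le q^2.
\]
These are the remaining conditions.
\end{proof}

\subsection{The Consequences}\label{app:consequences}
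\begin{proof}[Proof of Corollary~\ref{cor:consequences}]
Part (a) is Theorem~\ref{thm:main} with $(g,r,d)=(1,2,3)$, together with Lemma~\ref{lem:dimensions}.

For part (b), a class with $\BL(\cH)\le B$ has width at most $B+1$, so Theorem~\ref{thm:upper} gives the upper bound. For the lower bound take $\cM(B-d+1,1,d)$. By Lemma~\ref{lem:dimensions}, it satisfies both dimension constraints. Its number of labels lies in $[B/2,B]$, so $T\ge B^{2C}\ge(Kd)^C$. In this range $\lambda=\Theta(\ln T)$, and the preceding proof gives $\Psi\le T$. Theorem~\ref{thm:main} yields the claim.

For part (c), put $\Psi'=\sqrt{KT\ln N/\ln K}$. Proposition~\ref{prop:experts} gives the upper bound. For the lower bound take $g=1$, $r=K-1$, and a prime $q\in[u,2u]$ with $u=\max\{64r,rT/\Psi'\}$. Since $T\ge K$ and $\Psi'\ge\sqrt{KT}$, we have $q\le128\sqrt{KT}$. Thus $d=\lfloor\log_qN\rfloor$ satisfies $d\ge3$, $|\cM_q|\le N$ and $d\ln q\ge\frac12\ln N$. Moreover,
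\[
\frac{rT}q\ge\min\left\{\frac T{128},\frac{\Psi'}2\right\},\qquad
\frac{qd\ln q}{400\ln K}\ge\frac{rT\ln N}{800\,\Psi'\ln K}\ge\frac{\Psi'}{1600}.
\]
Apply Theorem~\ref{thm:module} with $m=\lfloor\min\{T,\Psi'\}/4000\rfloor$. If $m=0$, use the bound $1/2$ as before.
\end{proof}

\section{Proof for Halfspaces}\label{app:halfspaces}
\role{We apply Lemma~\ref{lem:conversion} with $g=r=\kappa=1$ and $\beta=3/10$. A martingale estimate takes the place of Lemma~\ref{lem:selection}.}
\begin{proof}[Proof of Theorem~\ref{thm:halfspaces}]
\textit{Construct one block.}
Let $w$ be a large integer and put $q=16w^4$. Instances $x=(u,v)$ are uniform on $[w]^{16}\times[q]$. The family $\cF$ is indexed by $(\theta,s)\in[w^3]^{16}\times[q]$. The corresponding hypothesis outputs $1$ if $q$ divides
\[
z=\langle\theta,u\rangle+s-v,
\]
and $\bot$ otherwise. The integer $z$ lies strictly between $-q$ and $2q$. So the output is $1$ exactly when $1-2z^2(z-q)^2>0$. Map $x$ to the vector of all monomials of degree at most four in its $17$ coordinates. Every member of $\cF$ then becomes a member of $\cH_{D_0}$, where $D_0=\binom{21}4$.

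Each hypothesis outputs $1$ on a fraction $1/q$ of the instances, which is \eqref{eq:density}. Each instance receives the label $1$ from a fraction $1/q$ of the indices. We claim that two distinct instances $(u,v)$ and $(u',v')$ both receive it from at most a fraction $1/(qw^3)$. If $u=u'$, no index does this. Otherwise choose $i$ with $u_i\ne u_i'$. We need $\langle\theta,u-u'\rangle\equiv v-v'\pmod q$. Changing $\theta_i$ changes the left side by a nonzero integer of absolute value less than $w^4<q$. Given the other coordinates of $\theta$, at most one value of $\theta_i$ works, and then at most one value of $s$. This proves the claim.

\textit{Bound the weight at every instance.}
Put $\Lambda=\sqrt w$ and $m=\lfloor q\ln\Lambda/64\rfloor\le w^4\ln w/8$, so that $n=mq$. The first $n$ instances contain a repetition with probability at most $n^2/(w^{16}q)\le w^{-4}\ln^2w$. Work under $\Prob_0$ and condition on an instance sequence without repetitions. Fix $t\le n$. For $0\le i<t$, put
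\[
V_i=\frac qQ\sum_{h:h(x_t)=1}Z_{i\wedge\sigma\wedge\tau_h}(h).
\]
Then $V_0=1$, and $M_t\le V_{t-1}/q$ whenever $t\le\sigma$. Since $\Delta_h(x,1)=\beta\ind{h(x)=1}$, formula \eqref{eq:likelihood} gives $V_i-V_{i-1}=e_ic_i(b_i-\beta)$, where
\[
0\le c_i=\frac q{1-\beta}\sum_{h:h(x_t)=h(x_i)=1}a_i(h)\le\frac{2\Lambda}{w^3}.
\]
The increment is read as zero when $e_i=0$. Given the instances, $e_ic_i$ is determined before $b_i$ is drawn, and $\sum_ie_ic_i^2\le4m\Lambda^2/w^6$ on every path. The Azuma--Hoeffding inequality with predictable ranges yields
\[
\Prob_0[V_{t-1}>2\mid x_1,\ldots,x_n]\le\exp\left(-\frac{w^6}{2m\Lambda^2}\right)\le\exp\left(-\frac{4w}{\ln w}\right).
\]
Take a union bound over $t\le n$. Outside an event of probability
$\delta\le w^{-4}\ln^2w+n\exp(-4w/\ln w)$,
we have $M_t\le2/q$ for all $t\le\sigma$. We always have $M_t\le\Lambda/q$, and $\Lambda\delta\le1$ for large $w$. Hence
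\[
\E_0\sum_te_tM_t\le\frac{(2+\Lambda\delta)m}q\le\frac{4m}q.
\]
The event $\cB$ is empty. For all sufficiently large $w$, Lemma~\ref{lem:conversion} therefore gives average excess loss at least $m/30$ in $mq$ rounds.

\textit{Combine independent blocks.}
Place $J=\lfloor D/D_0\rfloor$ copies of the construction on disjoint sets of coordinates of $\mathbb R^D$, with independent uniform targets. In each round choose a copy uniformly, draw the instance and its labels from that copy, and set all other coordinates to zero. Concatenating the normal vectors gives one member of $\cH_D$ that agrees with all $J$ targets.

Let $w$ be the largest integer for which $mq\le T/(2J)$. If $C_0$ is large enough, then $w$ is sufficiently large and $T/J\ge8$. Since $mq=\Theta(w^8\ln w)$ and $m=\Theta(w^4\ln w)$, we have $m=\Theta(\sqrt{(T/J)\ln(T/J)})$. By Chebyshev's inequality, each copy is chosen at least $T/(2J)$ times with probability at least $1/2$.

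Fix a copy. Condition on the learner's seed, the sequence of chosen copies, and all data of the other copies. The learner then induces a deterministic learner for the fixed copy, whose target and data keep their original law. If this copy is chosen at least $mq$ times, it contributes expected excess loss at least $m/30$. Otherwise its contribution is nonnegative by \eqref{eq:gap}. Summing over copies gives expected regret at least $Jm/60=\Omega(\sqrt{DT\ln(T/D)})$, averaged over the targets. Some fixed choice of targets attains at least this average, and under that choice the rounds are i.i.d.
\end{proof}

\end{document}
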